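# The Most Private Weighted Sum: Minimax Information Flow in Secure Affine Computations under Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several parties securely compute a weighted sum, the result discloses something about each input, and the weights can move this loss from one party to another. We ask whether some choice of weights protects everybody better than the plain sum. For positive integer weights and independent inputs with log-concave priors on finite integer intervals, we prove that none does. For every $t$, the $t$ parties with the largest weights keep at most as much conditional Rényi entropy as they would under the plain sum. This holds for every positive order, including Shannon entropy and min-entropy. For $k\ge2$ inputs uniform on a common interval, we give a closed form for the least worst-party min-entropy leakage of an affine function with non-zero integer coefficients, and show that only coefficients of equal absolute value attain it. For a fixed interval, this optimum decays like $k^{-1/2}$. Under the same priors, the optimum over all functions that increase strictly in each input is $\Theta((\log k)/k)$.

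## 1 Introduction

A protocol for Secure Multi-party Computation (SMC) hides everything about the inputs except what the output implies. How much the output implies depends on the function, so choosing the function is itself a privacy decision.

Ah-Fat and Huth [1] solved one case exactly. An attacker sees $O=\beta Y+\gamma Z$, where the target's input $Y$ and the spectator's input $Z$ are independent and uniform on intervals of $N$ and $N'$ integers. For positive coprime coefficients, their results say that the best guess of $Y$ fails with probability

$$\Big(1-\frac{\gamma}{N}\Big)_+\Big(1-\frac{\beta}{N'}\Big)_+ .$$

They also show that $Y$ and $Z$ are equally exposed. Two honest parties therefore agree that $\beta=\gamma=1$ is a best choice.

With three or more honest parties this agreement ends, because a party can hide behind others who have larger weights. We ask the question that results: *which affine function best protects its most exposed party?* For $k$ independent honest inputs, we obtain the following answers.

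1. Suppose that the priors are log-concave on finite integer intervals and that the weights are positive integers. The $t$ heaviest parties are never better protected than under the plain sum, for any $t$ and any Rényi order $\alpha\in(0,\infty]$. For finite $\alpha$ they are strictly worse off unless all weights are equal (Theorem 1).
2. Suppose that $k\ge2$ inputs are uniform on $\{0,\dots,n\}$. Every affine function with non-zero integer coefficients costs some party at least $\log(1+n\rho_{k-1})$ bits of min-entropy, where $\rho_{k-1}$ is the largest point probability of a sum of $k-1$ inputs. The worst loss equals this bound exactly when all coefficients have the same absolute value (Theorem 2).
3. Under these uniform priors, the least worst-party min-entropy loss among all strictly increasing functions has order $(\log k)/k$, uniformly in $n$ (Theorem 3).

**Outline of Paper.** Section 2 explains the ideas and Section 3 reviews earlier work. Section 4 fixes the model. Sections 5, 6 and 7 prove the three results in turn. Section 8 gives examples and Section 9 concludes.

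**Notations.** We write $[\![a;b]\!]$ for $\{a,\dots,b\}$, $x_+$ for $\max(x,0)$, and $\log$ for the binary logarithm. Vectors are ordered coordinatewise, and $|y|$ is the sum of the coordinates of a vector $y$. A *down-set* contains every vector of the domain that lies below one of its members. The total variation distance between the laws of $A$ and $B$ is $\Delta(A,B)$.

## 2 Methodology

We start with the smallest case in which the parties' interests conflict.

**Example 1.** Let $X_1,X_2,X_3$ be fair bits. From $X_1+X_2+X_3$, each bit can be guessed with probability $3/4$. From $2X_1+X_2+X_3$, the three probabilities are $7/8$, $5/8$ and $5/8$. Two parties gain, and even the average improves, but the heaviest party loses.

An argument that averages over the parties therefore cannot work. We instead take the heaviest parties as targets and turn any attack on the plain sum into an equally good attack on the weighted sum.

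1. We realise the spectators' weighted contribution as a monotone image of their plain sum. One unit of the plain sum moves this image by no more than any target's weight (Lemmas 1 and 2).
2. Given the weighted output, each candidate value $y$ of the targets' inputs then determines what the plain sum would have been. This value $J(y)$ is non-increasing in $y$.
3. The attacker gives each candidate $y$ the confidence it would have received had the plain sum been $J(y)$. These confidences come from different distributions, so they might total more than one. The monotonicity of $J$ prevents this (Lemma 3).

The true input thus receives the same confidence in both attacks.

## 3 Related Works

### 3.1 Information Flow in Secure Computation

The model with attackers, targets and spectators is due to Ah-Fat and Huth [1, 2]. Baccarini, Blanton and Zou [3] study the Shannon leakage of the plain sum under several priors. These works analyse a given function or perturb its output. We know of no earlier determination of the weights that are best for the most exposed party.

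### 3.2 Littlewood–Offord Inequalities

Erdős [4] showed that equal weights maximise the largest point probability of a random signed sum. Entropic and log-concave versions appear in [5, 6]. The Shannon case of Theorem 1 without spectators says that equal weights minimise $H(O)$, and belongs to that line of work.

With spectators, the Shannon leakage is $H(O)-H(R)$, where $R$ is their weighted contribution. Equal weights minimise both terms, so inequalities of that kind do not compare the difference.

### 3.3 Comparison of Experiments

Lewis and Thompson [7] proved that convolution with a log-concave density preserves the dispersive order. Lemma 1 adapts this idea to a lattice. For uniform priors it is close to the vertex-isoperimetric inequality for grids of Bollobás and Leader [8].

Transferring a decision rule by matching quantiles is Lehmann's idea [9]. To handle several targets, we combine it with Efron's monotonicity theorem [10] in an inequality of Lubell–Yamamoto–Meshalkin type. We use Arimoto's conditional entropy [11] through its description by a loss function [12].

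### 3.4 Influences

Section 7 uses the influence theorem of Bourgain, Kahn, Kalai, Katznelson and Linial [13] and the tribes function of Ben-Or and Linial [14]. The additional work there is to obtain a *strictly* increasing function whose *entire* output leaks little.

## 4 Information Flow in Secure Multi-Party Affine Computations

The honest parties hold independent inputs $X_i\in[\![0;n_i]\!]$, where $n_i\ge1$ and $1\le i\le k$. As in [1], the attacker's inputs are fixed and may affect the coefficients. After subtracting a known constant, the attacker sees

$$O=a_1X_1+\dots+a_kX_k,\qquad a_i\in\mathbb Z\setminus\{0\}.$$

For a vector $Y$ of targeted inputs and $\alpha\in(0,1)\cup(1,\infty)$, let

$$H_\alpha(Y\mid O)=\frac{\alpha}{1-\alpha}\log\sum_o p(o)\Big(\sum_y p(y\mid o)^\alpha\Big)^{1/\alpha}.$$

The limit at $\alpha=1$ is the conditional Shannon entropy. The limit at $\alpha=\infty$ is the min-entropy used in [1]:

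$$H_\infty(Y\mid O)=-\log V(Y\mid O),\qquad V(Y\mid O)=\sum_o\max_y p(y,o).$$

**Assumption 1.** Each prior $\pi_i$ is *log-concave*: it is positive on $[\![0;n_i]\!]$, and $\pi_i(x+1)/\pi_i(x)$ is non-increasing there.

Uniform and binomial priors qualify, as do truncated geometric, Poisson and discrete Gaussian priors. Different parties may have different priors.

**Assumption 2.** Unless stated otherwise, $a_1\ge\dots\ge a_k>0$. We write $\Sigma=X_1+\dots+X_k$.

Replacing $X_i$ by $n_i-X_i$ preserves log-concavity and reverses the sign of $a_i$. Theorem 1 therefore also compares any $O$ with the signed sum $\sum_i\operatorname{sgn}(a_i)X_i$, when the parties are ranked by $|a_i|$.

## 5 Privacy under log-concave prior beliefs

### 5.1 Comparing the spectators' contributions

**Recall 1** ([10]; see also [15]). Let $W_1,\dots,W_d$ be independent log-concave variables on finite integer intervals. Their sum is log-concave. For every coordinatewise non-decreasing $\psi$, the quantity $\mathbb E[\psi(W_1,\dots,W_d)\mid \sum_iW_i=j]$ is non-decreasing in $j$ on the support of the sum.

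In this subsection, $Z_1,\dots,Z_s$ are $s\ge0$ independent inputs satisfying Assumption 1. Let $\gamma_1,\dots,\gamma_s,\gamma$ be positive integers with every $\gamma_j\le\gamma$. Let $U$ be uniform on $(0,1)$ and independent of all inputs. Put

$$R=\sum_j\gamma_jZ_j,\qquad S=\sum_jZ_j,\qquad \hat S=S+U,$$

$$F(v)=\Pr(R+U\le v),\qquad G(u)=\Pr(\hat S\le u).$$

Let $m$ be the largest value of $S$.

**Lemma 1.** *For all real $u$ and all $v>0$,*

$$F(v)\ge G(u)\implies F(v+\gamma)\ge G(u+1).$$

*Proof.* We use induction on $s$. If $s=0$, then $v+\gamma>1$ and $F(v+\gamma)=1$.

For $s\ge1$, relabel so that $\gamma_s$ is the largest coefficient. Since $F$ is non-decreasing, it suffices to treat $\gamma=\gamma_s$. Let $q$ be the law of $Z_s$, with support $[\![0;b]\!]$. Let $F_0,G_0$ be the distribution functions built from the first $s-1$ inputs. For $z\in\mathbb Z$, set

$$d_z=F_0(v-\gamma z)-G_0(u-z).$$

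The premise says that $\sum_{z=0}^b q(z)d_z\ge0$. We claim that some $z^*\in[\![0;b]\!]$ satisfies

$$d_z\ge0\quad(-1\le z\le z^*),\qquad d_z\le0\quad(z^*<z\le b).$$

If some $d_z$ with $z\in[\![0;b]\!]$ is positive, let $z^*$ be the last such index. Then $F_0(v-\gamma z^*)>0$, so $v-\gamma z^*>0$. Repeated use of the induction hypothesis gives $d_z\ge0$ for all $z\le z^*$. Otherwise the premise forces $d_0=\dots=d_b=0$. Since $v>0$, the induction hypothesis gives $d_{-1}\ge0$, and we take $z^*=0$.

The ratios $\lambda_z=q(z+1)/q(z)$ are non-negative and non-increasing on $[\![0;b]\!]$. Hence

$$F(v+\gamma)-G(u+1)=q(0)d_{-1}+\sum_{z=0}^b\lambda_zq(z)d_z\ \ge\ \lambda_{z^*}\sum_{z=0}^bq(z)d_z\ \ge\ 0.\qquad\square$$

**Lemma 2.** *There is a strictly increasing, left-continuous function $\theta$ on $(0,m+1)$ such that $\theta(\hat S)$ has the law of $R+U$, and such that for all $u,u'\in(0,m+1)$ and integers $d\ge0$,*

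$$u\le u'+d\implies\theta(u)\le\theta(u')+d\gamma. \tag{1}$$

*If the first inequality is strict, so is the second.*

*Proof.* Define $\theta(u)=\min\{v:F(v)\ge G(u)\}$. The function $G$ is an increasing homeomorphism from $(0,m+1)$ to $(0,1)$, so $G(\hat S)$ is uniform. Thus $\theta$ is the quantile function of $R+U$ composed with $G$. This gives left-continuity and the stated law. Since $F$ is continuous, $F(\theta(u))=G(u)$, so $\theta$ is positive and strictly increasing.

Applying Lemma 1 $d$ times gives $F(\theta(u')+d\gamma)\ge G(u'+d)\ge G(u)$, which proves (1). If $u<u'+d$, apply (1) to a slightly larger $u$ and use strict monotonicity. $\square$

### 5.2 Transferring an attack

For $0<\alpha<\infty$, define the loss

$$\ell_\alpha(v)=\frac{\alpha}{\alpha-1}\big(1-v^{1-1/\alpha}\big)\quad(\alpha\ne1),\qquad \ell_1(v)=-\ln v,$$

with its limiting value at $v=0$. A *report* is a non-negative vector of total mass at most one. The *tilt* of a distribution $p$ is the distribution proportional to $p^\alpha$.

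**Recall 2** ([11, 12]). Over all reports $\nu$, the expected loss $\sum_{y:p(y)>0}p(y)\ell_\alpha(\nu(y))$ is minimised by the tilt of $p$, and by no other report. Consequently, the least expected loss of an attacker who reports on $Y$ after seeing $O$ is $\ell_\alpha(2^{-H_\alpha(Y\mid O)})$. This is a strictly increasing function of $H_\alpha(Y\mid O)$.

*Proof.* The loss is strictly convex, with derivative $-v^{-1/\alpha}$. At the tilt $\mu$, the product $p(y)\ell_\alpha'(\mu(y))$ is a negative constant on the support of $p$. Summing the tangent-line inequalities proves minimality and uniqueness. Substituting the tilted posteriors and averaging over $O$ gives the stated value. $\square$

**Lemma 3.** *Let $\mu_0,\dots,\mu_M$ be distributions on a finite box of integer vectors. Suppose that $\mu_j(D)$ is non-increasing in $j$ for every down-set $D$. Let $C$ be a subset of the box, and let $J:C\to[\![0;M]\!]$ satisfy $J(y)\ge J(y')$ whenever $y\le y'$. Then*

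$$\sum_{y\in C}\mu_{J(y)}(y)\le1.$$

*Proof.* Let $D_j$ be the down-set generated by $\{y\in C:J(y)\ge j\}$. These sets decrease with $j$, and $D_{M+1}=\emptyset$. By the monotonicity of $J$, every $y\in C$ with $J(y)=j$ lies in $D_j\setminus D_{j+1}$. The sum is therefore at most

$$\sum_{j=0}^M\big(\mu_j(D_j)-\mu_j(D_{j+1})\big)=\mu_0(D_0)+\sum_{j=1}^M\big(\mu_j(D_j)-\mu_{j-1}(D_j)\big)\le1.\qquad\square$$

We can now prove the main comparison.

**Theorem 1.** *Let the inputs be independent with log-concave priors as in Assumption 1, and let $a_1\ge\dots\ge a_k>0$ be integers. Let $1\le t\le k$ and $Y=(X_1,\dots,X_t)$. For every $\alpha\in(0,\infty]$,*

$$H_\alpha(Y\mid O)\le H_\alpha(Y\mid\Sigma).$$

*For finite $\alpha$, equality holds if and only if $a_1=\dots=a_k$.*

*Proof.* The case $\alpha=\infty$ follows by a limit, so let $\alpha$ be finite. Apply Section 5.1 to the spectators $X_{t+1},\dots,X_k$, with their coefficients and with $\gamma=a_t$. Write $a\cdot y=\sum_{i\le t}a_iy_i$ and set

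$$\hat O=a\cdot Y+\theta(\hat S).$$

The pair $(Y,\hat O)$ has the law of $(Y,O+U)$. Seeing $\hat O=\tau$ therefore gives the same posterior as seeing $O=\lfloor\tau\rfloor$, and the two observations have the same least expected loss. Note also that $\Sigma=|Y|+\lfloor\hat S\rfloor$.

*The optimal attack on the plain sum.* Let $r$ be the law of $S$. By Recall 2, the optimal report when $\Sigma=j$ is

$$\mu_j(y)\ \propto\ r(j-|y|)^\alpha\prod_{i\le t}\pi_i(y_i)^\alpha .$$

Take $t+1$ independent variables whose laws are the tilts of $\pi_1,\dots,\pi_t,r$. They are log-concave, and $\mu_j$ is the law of the first $t$ given that the total is $j$. By Recall 1, $\mu_j(D)$ is non-increasing in $j$ for every down-set $D$.

*The transferred attack.* For real $\tau$, let $C_\tau$ be the set of target values $y$ such that $\tau=a\cdot y+\theta(u)$ for some $u\in(0,m+1)$. This $u$ is unique, and we put $J_\tau(y)=|y|+\lfloor u\rfloor$.

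Let $y\le y'$ lie in $C_\tau$, with corresponding values $u,u'$, and put $d=|y'|-|y|$. Then

$$\theta(u)-\theta(u')=a\cdot(y'-y)\ge d\gamma .$$

The strict form of (1) forces $u\ge u'+d$, so $J_\tau(y)\ge J_\tau(y')$. By Lemma 3, the vector

$$\nu_\tau(y)=\begin{cases}\mu_{J_\tau(y)}(y)&\text{if }y\in C_\tau,\\0&\text{otherwise}\end{cases}$$

is a report. By construction $J_{\hat O}(Y)=\Sigma$, and hence $\nu_{\hat O}(Y)=\mu_\Sigma(Y)$. An attacker who sees $\hat O$ thus achieves the optimal loss of an attacker who sees $\Sigma$. Recall 2 gives the inequality.

*Equality.* Equal coefficients clearly give equality. Suppose that $a_1>a_k$, and let $R'=\lfloor\theta(\hat S)\rfloor$, which has the law of $R$. Events of the forms $\{R'\le v\}$ and $\{S\le j\}$ are lower tails of $\hat S$. Up to null sets, they are therefore nested in the order of their probabilities. We have $\Pr(R=0)=\Pr(S=0)$. Since $R\ge a_kS$, we also have $\Pr(R\le a_k)\le\Pr(S\le1)$. Almost surely, then, $R'=0$ implies $S=0$, and $R'=a_k$ implies $S=1$.

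The event $\lfloor\hat O\rfloor=a_k$ has positive probability. On it, either $|Y|=1$ and $R'=0$, or $Y=0$ and $R'=a_k$. In both cases $\Sigma=1$ almost surely. So, almost surely on this event, $\nu_{\hat O}$ agrees with $\mu_1$ on the support of the posterior.

That support omits $(1,0,\dots,0)$ because $a_1>a_k$, whereas $\mu_1$ gives this vector positive mass. The report therefore gives the support of the posterior a mass below one, and is not the tilted posterior. By uniqueness in Recall 2, the attack can be strictly improved. $\square$

**Corollary 1.** *Suppose that the inputs share one log-concave prior. For every $1\le t\le k$ and $\alpha\in(0,\infty]$, equal weights maximise*

$$\min_{T\subseteq[\![1;k]\!],\ \#T=t}H_\alpha\big((X_i)_{i\in T}\mid O\big)$$

*over all positive integer weights. For finite $\alpha$ they are the only maximisers. If the prior is symmetric, the same holds over all non-zero integer weights, with equality of weights understood in absolute value.*

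*Proof.* Under $\Sigma$, all sets of $t$ parties have the same conditional entropy. Apply Theorem 1 to the $t$ heaviest parties. Reflecting an input preserves a symmetric prior. $\square$

## 6 Optimal privacy under uniform prior beliefs

From now on, $k\ge2$ and all inputs are uniform on $[\![0;n]\!]$, with $n\ge1$ and $N=n+1$. The *worst-party leakage* of a function $f$ is

$$L(f)=\max_i\big(H_\infty(X_i)-H_\infty(X_i\mid f(X))\big)=\max_i\log\big(N\,V(X_i\mid f(X))\big).$$

### 6.1 Evaluating the optimum

Let $q_s$ be the law of a sum of $s$ inputs, and let $\rho_s=\max_xq_s(x)$. Thus $\rho_0=1$, and $\rho_s\le1/N$ for $s\ge1$. The law $q_s$ is symmetric and log-concave, so it has a mode at $c=\lfloor sn/2\rfloor$. For $s\ge1$, inclusion–exclusion gives

$$\rho_s=N^{-s}\sum_{j=0}^{\lfloor c/N\rfloor}(-1)^j\binom sj\binom{c-jN+s-1}{s-1}. \tag{2}$$

This sum has at most $s$ terms, whatever the size of the input space.

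The next bound is elementary. A continuous version appears in [16].

**Lemma 4.** *Let $e$ be a finitely supported distribution on $\mathbb Z$, and let $b\ge1$ be an integer. Then*

$$\sum_o\max_{0\le l\le b}e(o-l)\ge1+b\max_j e(j),$$

*with equality if $e$ is unimodal.*

*Proof.* Let $j$ be a mode. Choose $l=0$ for $o\le j$, choose $l=o-j$ for $j<o\le j+b$, and choose $l=b$ for $o>j+b$. The chosen terms total $1+b\,e(j)$. If $e$ is unimodal, every choice is optimal. $\square$

**Corollary 2.** *For uniform inputs and non-zero integer coefficients, let $Y$ consist of the $t$ inputs with the largest $|a_i|$. Then*

$$V(Y\mid O)\ \ge\ V(Y\mid\Sigma)=\frac{1+tn\rho_{k-t}}{N^t}.$$

*Proof.* Reflect inputs to make the coefficients positive and use Theorem 1. The equality is Lemma 4 with $e=q_{k-t}$ and $b=tn$. $\square$

### 6.2 Characterising the optimal functions

For min-entropy, the heaviest party can attain equality in Theorem 1 with unequal weights (see Example 2). Uniqueness therefore needs its own argument.

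**Recall 3.** For $w\ge2$, we have $q_w(x)>q_w(x')$ whenever $x\in[\![0;wn]\!]$ is strictly closer to $wn/2$ than $x'$. In particular, $q_w$ takes each positive value at most twice.

*Proof.* The law $q_2$ is triangular. Assume the claim for $w$, and let $0\le x\le(w+1)n/2$. Then $x\le wn$, and $x$ is strictly closer to $wn/2$ than $x-N$ is. Hence

$$N\big(q_{w+1}(x)-q_{w+1}(x-1)\big)=q_w(x)-q_w(x-N)>0.$$

Symmetry completes the induction. $\square$

**Theorem 2.** *Let $k\ge2$ independent inputs be uniform on $[\![0;n]\!]$. Every affine function $f$ with non-zero integer coefficients satisfies*

$$L(f)\ge\log(1+n\rho_{k-1}),$$

*with equality if and only if $|a_1|=\dots=|a_k|$.*

*Proof.* By reflection we may take the coefficients to be positive. Corollary 2 gives the bound, with equality for equal coefficients. Suppose that they are not all equal. Let $\beta$ be the largest, and let $s\ge1$ be the number of smaller ones. Write $\rho=\rho_{k-1}$.

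*Case $s=1$.* The residue of $O$ modulo $\beta$ distinguishes the values $0$ and $1$ of the lighter input. That input has vulnerability at least $2/N$. This exceeds $(1+n\rho)/N$ because $\rho\le1/N$.

*Case $s\ge2$.* Write $O=\beta(Y+W)+R$. Here $Y$ is one heaviest input, $W$ is the sum of the other $w=k-1-s$ heaviest inputs, and $R$ is the weighted sum of the lighter inputs. Apply Section 5.1 to the lighter inputs with $\gamma=\beta-1$, so that $m=sn$.

Let $j$ be a mode of $W+S$, and put $\varphi(i)=q_w(j-i)$ for $i\in[\![0;m]\!]$. Then $\varphi$ is unimodal and $\mathbb E\varphi(S)=\rho$.

The function $\varphi$ is not constant. Otherwise $q_w$ would equal $\rho>0$ at $m+1\ge2n+1$ points. For $w\le1$ its support is too small for this, and for $w\ge2$ it would contradict Recall 3. By unimodality, $0$ and $m$ are therefore not both maximisers of $\varphi$. Replacing $j$ by the mode $(k-1)n-j$ replaces $\varphi(i)$ by $\varphi(m-i)$. We may thus assume that the first maximiser $i_0$ of $\varphi$ is at least $1$.

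Define

$$R'=\lceil\theta(\hat S)\rceil-1,\qquad b=\lceil\theta(i_0)\rceil-1,\qquad S'=i_0+\Big\lfloor\frac{R'-b}{\beta}\Big\rfloor .$$

The variable $R'$ has the law of $R$ and is independent of $(Y,W)$. Monotonicity of $\theta$ and (1) give two bounds.

- If $S\ge i_0$, then $0\le R'-b\le(S+1-i_0)\gamma<(S+1-i_0)\beta$, so $i_0\le S'\le S$.
- If $S<i_0$, then $0\le b-R'\le(i_0-S)\gamma$, so $S\le S'\le i_0$.

In both cases $\varphi(S')\ge\varphi(S)$. By left-continuity, $R'=b$ whenever $\hat S$ is just below $i_0$. On this event of positive probability, $S=i_0-1$ and $S'=i_0$, so the inequality is strict. Therefore

$$\Pr(W+S'=j)=\mathbb E\varphi(S')>\rho .$$

We may replace $R$ by $R'$ in $O$ without changing the law of $(Y,O)$. The attacker can then compute

$$i_0+\Big\lfloor\frac{O-b}{\beta}\Big\rfloor=Y+W+S'.$$

Lemma 4, applied to the law of $W+S'$, gives $N\,V(Y\mid O)>1+n\rho$. $\square$

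**Corollary 3.** *The optimum in Theorem 2 is at least $\log(1+1/\sqrt{3k})$ for all $n$. For fixed $n$ and $k\to\infty$, it is asymptotic to*

$$\sqrt{\frac{6n}{\pi(n+2)k}}\ \log e .$$

*Proof.* The sum of $k-1$ inputs and $U$ has density at most $\rho_{k-1}$, so its variance is at least $1/(12\rho_{k-1}^2)$. This variance equals $((k-1)n(n+2)+1)/12$, which is at most $3kn^2/12$. The first claim follows. The second is the local central limit theorem for summands of variance $n(n+2)/12$. $\square$

## 7 Privacy bounds beyond affine functions

Some restriction on $f$ is needed, since the sum modulo $N$ leaks nothing about any single input. We keep a basic property of a sum with positive weights: raising any one input strictly raises the output. We call such functions *strictly increasing*.

**Recall 4** ([13]). There is an absolute constant $c_0>0$ with the following property. Let $\chi$ be a $\{0,1\}$-valued function of $k\ge2$ independent finite-valued inputs, with mean in $[1/4,3/4]$. Then there is an index $i$ such that, with probability at least $c_0(\log k)/k$ over the other inputs, $\chi$ is not constant in the $i$th input.

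We also need an almost exactly balanced version of tribes [14].

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. For $m\ge2$ independent bits $b_i$ of common mean $p\in[1/2,2/3]$, some non-decreasing Boolean function $\chi$ satisfies, for all $i$,*

$$|\mathbb E\chi-\tfrac12|\le(2/3)^m,\qquad \mathbb E[\chi\mid b_i=1]-\mathbb E[\chi\mid b_i=0]\le C_0\frac{\log m}{m}.$$

*Proof.* Let $w\ge1$ be the largest integer with $w\lceil p^{-w}\rceil\le m$. Then $w=O(\log m)$, and maximality gives $p^w\le4(w+1)/m$. Form $\lceil p^{-w}\rceil$ disjoint groups of $w$ bits. With probability at least $1-1/e$, some group consists entirely of ones.

Keep the fewest groups for which this event has probability at least $1/2$, and take its indicator. Its mean is at most $1/2+p^w$, and each difference in the statement is at most $p^{w-1}$.

Now change minimal true points to false, one at a time, until the mean is at most $1/2$. This preserves monotonicity. Each point has probability at most $(2/3)^m$, which gives the first bound. The total mass removed is at most $p^w+(2/3)^m$, and each difference grows by at most three times that mass. This gives the second bound. $\square$

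**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $n\ge1$ and $k\ge2$ independent inputs uniform on $[\![0;n]\!]$,*

$$c\,\frac{\log k}{k}\ \le\ \min_f L(f)\ \le\ C\,\frac{\log k}{k},$$

*where $f$ ranges over the strictly increasing functions $[\![0;n]\!]^k\to\mathbb Z$.*

*Proof. Lower bound.* Since $f$ is injective in each input, every output has probability at most $1/N\le1/2$. Some threshold $v$ therefore has $\Pr(f>v)\in[1/4,3/4]$. By Recall 4 and monotonicity, some $i$ satisfies

$$I:=\Pr(f>v\mid X_i=n)-\Pr(f>v\mid X_i=0)\ge c_0\frac{\log k}{k}.$$

Guessing $n$ when $f>v$ and $0$ otherwise shows that $N\,V(X_i\mid f)\ge1+I$. Hence $L(f)\ge\log(1+I)\ge I$.

*Construction.* The plain sum has $L\le1$, so we may assume that $k$ exceeds an absolute constant. Choose $K=2^\lambda$ with $k/8<K\le k/4$. Put $d=\lceil2\log k\rceil+1$ and $D=N^d$, so that $D\ge Nk^2$.

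Split the parties into two halves whose sizes differ by at most one. In each half, choose disjoint groups of inputs as follows. They fit, since they use at most $K+O(\log^2k)$ inputs.

- Take two groups of $d$ inputs and read them as base-$N$ numbers $A_1,A_2$. These are uniform on $[\![0;D-1]\!]$.
- For $0\le j<\lambda$, take a group of $\max(2^j,\lceil4\log k\rceil)$ inputs. Apply Lemma 5 to their bits $\mathbf 1[X_i\ge n/2]$ to obtain $\chi_j$. Put $B=\sum_j2^j\chi_j$.

Let $E$ be the sum of all inputs in the half other than the digits of $A_1$ and $A_2$, and set

$$g=DB+A_1+A_2+E.$$

This is strictly increasing in every input of the half. The variables $A_1$, $A_2$ and the pair $(B,E)$ are independent. We take $f=g_1+g_2$, with one term from each half.

*Each half is smooth.* The $\chi_j$ are independent, with means within $k^{-2}$ of $1/2$. So $B$ is within total variation distance $1/k$ of the uniform law on $[\![0;K-1]\!]$. Put $g'=DB+A_2+E$. Conditioning on $(B,E)$ gives

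$$\Delta(g',DB+A_2)\le nk/D\le1/k.$$

Thus $g'$ is within $2/k$ of the uniform law on $[\![0;DK-1]\!]$, and

$$\Delta(g',g'+D)\le\frac1K+\frac4k\le\frac{12}{k}.$$

Since $g=g'+A_1$, we have $\Pr(g=v)-\Pr(g=v-1)=\big(\Pr(g'=v)-\Pr(g'=v-D)\big)/D$. Therefore

$$\Delta(g,g+1)\le\frac{12}{Dk}. \tag{3}$$

*Each input has a small effect.* Let $g^y$ denote $g$ with one given input fixed to $y$. Then

$$\mathbb E[g^n-g^0]\le D(1+C_0\log k). \tag{4}$$

Indeed, the input changes $A_1+A_2+E$ by at most $D$. If it belongs to group $j$, Lemma 5 shows that it changes the mean of $2^j\chi_j$ by at most $C_0\log k$.

*The leakage.* Consider an input $X_i$ of the first half; the second half is treated in the same way. For every output $o$,

$$\max_yp(o\mid y)\le p(o\mid0)+\sum_{y=1}^n\big(p(o\mid y)-p(o\mid y-1)\big)_+ .$$

Summing over $o$ gives

$$N\,V(X_i\mid f)\le1+\sum_{y=1}^n\Delta(g_1^y+g_2,\ g_1^{y-1}+g_2).$$

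Condition on the other inputs of the first half. By (3) for $g_2$ and the triangle inequality, the term with index $y$ is at most $\frac{12}{Dk}\mathbb E[g_1^y-g_1^{y-1}]$. These bounds telescope, and (4) yields

$$N\,V(X_i\mid f)\le1+\frac{12(1+C_0\log k)}{k}.$$

Taking logarithms completes the proof. $\square$

## 8 Examples

The next example shows why Theorem 2 must sometimes look beyond the heaviest party.

**Example 2.** Let $k=3$ and $n=3$. Under the plain sum, every input has vulnerability $(1+3\rho_2)/4=7/16$. The output $2X_1+2X_2+X_3$ is equivalent to the parity of $X_3$ together with $X_1+X_2+\lfloor X_3/2\rfloor$. By Lemma 4, the two heavy inputs still have vulnerability $7/16$. The light input has vulnerability $5/8$.

The bound is easy to evaluate on large input spaces.

**Example 3.** Let four honest parties hold uniform 32-bit inputs. Formula (2) gives $\rho_3=3/(4N)$ for even $N$. Whatever non-zero coefficients are used, some party therefore loses at least

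$$\log\big(1+\tfrac34(1-2^{-32})\big)\approx0.807$$

bits of min-entropy. Under the plain sum, every party loses exactly this amount.

Finally, the assumption on the priors cannot simply be removed.

**Example 4.** Nathanson, O'Bryant, Orosz, Ruzsa and Silva [17] construct a finite set $A\subset\mathbb Z$ on which $2y+z$ takes fewer values than $y+z$. Let $Y,Z$ be independent and uniform on $A$. For either function, the vulnerability of each input is the number of outputs divided by $(\#A)^2$. Under this common prior, unequal weights protect both parties strictly better than the plain sum.

## 9 Conclusion

Under independent log-concave priors on finite intervals, positive weights can protect light parties but never benefit the heaviest ones. With a common prior, the plain sum is therefore a best choice for the most exposed party, for all positive Rényi orders at once. For uniform priors we obtained the exact min-entropy optimum and all affine functions that attain it. We also showed that general strictly increasing functions lower its order from $k^{-1/2}$ to $(\log k)/k$.

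We have not characterised equality for min-entropy under non-uniform priors. Nor have we determined the best affine function when the common prior is asymmetric and the coefficients may have mixed signs.
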